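# A Short Achievability Proof for the Multilevel Broadcast Channel with Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hajizadeh and Hodtani gave an achievable rate region for the discrete memoryless three-receiver multilevel broadcast channel (MBC) with i.i.d. side information (SI) known non-causally at the transmitter. We give a short, self-contained proof for the whole region, boundary included. The code is a randomly thinned tree of all sequences, and one elementary estimate controls the encoder and all three decoders. The proof needs no rate splitting, typical sets, covering or packing lemmas, or Fourier–Motzkin elimination. It also covers auxiliary distributions for which the constraints of the original scheme have no solution. An example shows that the companion inner bound for less noisy receivers, with SI at the transmitter only, fails as stated.

## I. INTRODUCTION

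The study of broadcast channels (BCs) began with Cover [1]. Superposition coding was developed for degraded receivers by Bergmans [2], and Körner and Marton [3] determined the capacity region for two receivers with degraded message sets. Borade *et al.* [4] considered multilevel networks with more receivers. Nair and El Gamal [5] solved the three-receiver MBC by inserting a middle layer, through which one receiver decodes the common message indirectly.

Coding with SI at the transmitter goes back to Shannon [6] in the causal case and to Gel'fand and Pinsker [7] in the non-causal case. Steinberg [8] treated the degraded BC. Hajizadeh and Hodtani [9, Theorem 1] combined [5] and [7] to obtain an inner bound for the MBC with SI. Their proof splits the private message and bins three layers of codewords. It then considers three covering steps and ten decoding error events, eliminates five auxiliary rates, and argues that a leftover inequality is redundant. Bahrami and Hodtani [10] obtained a variant by the same method.

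General tools for such problems are also available. Lee and Chung [11] gave a unified random coding theorem. Yassaee, Aref and Gohari [12] combine the Slepian–Wolf theorem with an approximation theorem for random binning, and Muramatsu [13] builds codes from hash functions. The one-shot method of [14] applies stochastic coders to indexed codebooks. Li and Anantharam [15] replace covering and packing by the Poisson matching lemma, and Liu and Li [16] add a refinement lemma for indirect decoding.

In this paper, we prove [9, Theorem 1] without invoking any coding theorem. The private message is left whole, the encoder selects all three layers in one draw, and the three parameters of the code are given by explicit formulas. The error analysis uses one short lemma, Markov's inequality, the inequality $1/L\ge 2-L$, and the weak law of large numbers.

Several ingredients come from earlier work. The three layers and indirect decoding are from [5]. Encoding from a conditional law restricted to a random set appears in [12] and [13], with nested variables in [12]. Conditioning on the selected word and using the convexity of $1/L$ is the idea of [14], the closest earlier analysis. Attaching the message to the auxiliary sequence, and using one lemma for both encoder and decoder, follow [15]. Our Lemma 1 is the standard two-point calculation for percolation on a tree, as in Lyons [17]. Our contribution is the short proof obtained by combining them.

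Section II fixes the model and proves the lemma. Section III contains the theorem and its proof. Section IV gives two examples concerning [9], and Section V concludes.

## II. BASIC DEFINITIONS AND PRELIMINARIES

### A. Basic definitions

All alphabets are finite and logarithms are to base 2. Boldface letters denote sequences of length $n$.

***Definition 1:*** An MBC with SI is a memoryless channel $p(y_1,y_3|x,s)\,p(y_2|y_1)$ whose states are i.i.d. with law $p(s)$. The transmitter knows $\mathbf S$ in advance. Receiver $i$ observes only $\mathbf Y_i$.

***Definition 2:*** The messages $M_0$ and $M_1$ are uniform on sets of sizes $N_0$ and $N_1$, and $M_0,M_1,\mathbf S$ are independent. An encoder maps $(M_0,M_1,\mathbf S)$ to $\mathbf X$. An error occurs unless receiver 1 recovers $(M_0,M_1)$ and receivers 2 and 3 recover $M_0$. A pair $(R_0,R_1)$ is *achievable* if, for all $\epsilon,\eta>0$ and all large $n$, some code with $N_i\ge 2^{n(R_i-\eta)}$, $i=0,1$, has average error probability at most $\epsilon$.

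Randomized encoders may be allowed. Once the decoders are fixed, sending the best $\mathbf x$ for each $(m_0,m_1,\mathbf s)$ does at least as well.

### B. Preliminaries

If $(\mathbf T,\mathbf T')$ consists of $n$ independent copies of $(T,T')$, the weak law of large numbers gives

$$-\tfrac1n\log p(\mathbf T|\mathbf T')\to H(T|T')\quad\text{in probability.}\tag{1}$$

Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be finite sets. A *word* of length $k$ is an element of $\mathcal A_1\times\dots\times\mathcal A_k$. We write $a^j$ for the prefix of $a$ of length $j$, with $a^0$ empty. A word $b$ *branches from $a$ at $j$* if their longest common prefix has length $j$. In particular, a word of length 3 branches from itself at 3.

Given $1=\theta_0\ge\theta_1\ge\theta_2\ge\theta_3>0$, mark each word of length $k\ge1$ independently with probability $\theta_k/\theta_{k-1}$. A word *survives* if all its nonempty prefixes, itself included, are marked. Thus a word of length $k$ survives with probability $\theta_k$. For a word $a$ of length 3, let $\mathrm P_a$ and $\mathrm E_a$ denote probability and expectation given that $a$ survives.

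***Lemma 1:*** Let $q$ be a probability distribution on the words of length $k$, and let $0\le j\le k$. Let $Q_j$ be the $q$-mass of the surviving words that branch from $a$ at $j$. Then

$$\mathrm E_a Q_j\le q(a^j)\,\theta_k/\theta_j,\tag{2}$$

where $q(a^j)$ is the mass of all words beginning with $a^j$.

*Proof:* A word that branches at $j$ begins with $a^j$, so its first $j$ marks are present. Its other $k-j$ marks are unaffected by the conditioning, and they are all present with probability $\theta_k/\theta_j$. ∎

## III. MULTILEVEL BROADCAST CHANNEL WITH SIDE INFORMATION

Let $\mathcal P$ be the set of joint laws, with finite auxiliary alphabets, of the form

$$p(s)\,p(u|s)\,p(v|u,s)\,p(x|v,s)\,p(y_1,y_3|x,s)\,p(y_2|y_1).\tag{3}$$

***Theorem 1*** ([9, Theorem 1]): For the MBC with SI, a nonnegative pair $(R_0,R_1)$ is achievable whenever some law in $\mathcal P$ satisfies

$$\begin{aligned}
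R_0&\le\min\{I(U;Y_2)-I(U;S),\ I(V;Y_3)-I(UV;S)\},\\
R_1&\le I(X;Y_1|U)-I(V;S|U)-I(X;S|V),\\
R_0+R_1&\le I(V;Y_3)+I(X;Y_1|V)-I(X;S|V)-I(UV;S).
\end{aligned}\tag{4}$$

***Corollary 1.1:*** As noted in [9], a constant $S$ gives the direct part of the capacity theorem of [5].

***Corollary 1.2:*** The region of [10, Theorem 1] is achievable. To see this, prefix the channel with $p(x|u,v,w,s)$, and apply Theorem 1 with $(U,V)$ in place of $V$ and $(U,V,W)$ in place of $X$. Then (4) becomes four of the six constraints that define that region.

***Proof of Theorem 1:***

***Choice of parameters:*** By (3), $H(X|VS)=H(X|UVS)$. Since conditioning reduces entropy,

$$\begin{aligned}
I(X;S|V)&\ge I(X;S|UV),\\
I(X;Y_1|V)-I(X;S|V)&\le H(X|UVS)-H(X|UVY_1).
\end{aligned}$$

Insert these in (4), together with $I(V;Y_3)\le I(UV;Y_3)$ and $I(X;Y_1|U)\le I(VX;Y_1|U)$. The bound on $R_1$ then gives $R_1\le H(VX|US)-H(VX|UY_1)$. With

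$$\alpha=R_0+H(U|Y_2),\qquad \beta=R_0+H(UV|Y_3),\qquad \gamma=H(UVX|S),$$

we obtain

$$\begin{aligned}
\alpha&\le H(U|S), &\qquad \alpha+R_1+H(VX|UY_1)&\le\gamma,\\
\beta&\le H(UV|S), & \beta+R_1+H(X|UVY_1)&\le\gamma.
\end{aligned}\tag{5}$$

The second line also holds with $\alpha$ in place of $\beta$, because $H(U|S)\le H(UV|S)$ and $H(X|UVY_1)\le H(VX|UY_1)$.

Assume for now that $R_0>0$. Definition 2 allows us to lower $R_0$ by an arbitrarily small amount, which makes all these inequalities strict. Put

$$t_1=\alpha+\delta,\qquad t_2=\max\{\alpha,\beta\}+\delta,\qquad t_3=\gamma-\delta.$$

For small $\delta>0$ we have

$$t_1<H(U|S),\qquad t_2<H(UV|S),\qquad t_3<H(UVX|S),\tag{6a}$$

$$t_1>R_0+H(U|Y_2),\qquad t_2>R_0+H(UV|Y_3),\tag{6b}$$

$$\begin{aligned}
t_3&>R_0+R_1+H(UVX|Y_1),\\
t_3-t_1&>R_1+H(VX|UY_1),\\
t_3-t_2&>R_1+H(X|UVY_1).
\end{aligned}\tag{6c}$$

Only the first line of (6c) needs comment. It follows by adding the lower bounds on $t_1$ and $t_3-t_1$, since degradedness gives $H(U|Y_2)\ge H(U|Y_1)$. Note that $0<t_1\le t_2<t_3$.

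***Codebook generation:*** Let $N_i=\lceil 2^{nR_i}\rceil$. From now on, $p$ denotes the reference law under which $(\mathbf S,\mathbf U,\mathbf V,\mathbf X,\mathbf Y_1,\mathbf Y_2,\mathbf Y_3)$ is i.i.d. according to (3) and independent of the uniform pair $(M_0,M_1)$. This law does not depend on the code. Write

$$Z=(M_0,M_1,\mathbf S),\qquad A=\big((M_0,\mathbf U),\ \mathbf V,\ (M_1,\mathbf X)\big),\qquad \mathbf Y=(\mathbf Y_1,\mathbf Y_2,\mathbf Y_3).$$

Regard $A$ as a word of length 3. Mark the words over its three alphabets as in Section II-B, with $\theta_k=2^{-nt_k}$. The surviving words form the codebook.

***Encoding:*** Given $z=(m_0,m_1,\mathbf s)$, choose a surviving word $a$ of length 3 with probability

$$\frac{p(a|z)}{\theta_3L_z},\qquad\text{where}\quad L_z=\frac1{\theta_3}\sum_{b\text{ surviving}}p(b|z),$$

and send its $\mathbf x$ component. Any word with $p(a|z)>0$ contains the correct messages. If $L_z=0$, send a fixed sequence.

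***Decoding:*** Receivers 1, 2 and 3 use words of length $k=3$, $1$ and $2$, respectively. Receiver $i$ selects a surviving word $b$ of its length that maximizes $p(b|\mathbf y_i)$, and reads its messages from $b$. Ties and undefined cases are settled by any fixed rule.

***Probability of error:*** Fix $(z,a,\mathbf y)$ with $p(z,a,\mathbf y)>0$. Let $G$ be the event, determined by the marks, that on input $\mathbf y$ every receiver returns its required messages as they appear in $a$.

The true channel law is $p(\mathbf y|z,a)$, and $a$ survives with probability $\theta_3$. Hence the error probability $\bar P_e$, averaged over codebooks, satisfies

$$\begin{aligned}
1-\bar P_e&\ge\sum_{z,a,\mathbf y}p(z)\,\theta_3\,\mathrm E_a\!\left[\frac{p(a|z)}{\theta_3L_z}\,p(\mathbf y|z,a)\,1_G\right]\\
&=\sum_{z,a,\mathbf y}p(z,a,\mathbf y)\,\mathrm E_a\!\left[\frac{1_G}{L_z}\right].
\end{aligned}\tag{7}$$

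The sums run over triples of positive probability, so $L_z>0$ whenever $a$ survives.

For the encoder, apply Lemma 1 with $q=p(\cdot|z)$ and $k=3$, and sum over $j=0,\dots,3$:

$$\mathrm E_aL_z-1\le\sum_{j=1}^3\frac{p(a^j|z)}{\theta_j}=:\Delta_e.\tag{8}$$

For receiver $i$, apply Lemma 1 with $q=p(\cdot|\mathbf y_i)$ and that receiver's length $k$. The word $a^k$ survives, so the selected word has mass at least $q(a^k)$. If it branches from $a$ at $j$, then $Q_j\ge q(a^k)$. By Markov's inequality, this has $\mathrm P_a$-probability at most $q(a^j)\theta_k/(q(a^k)\theta_j)$.

Since $m_0$ lies in the first letter, receivers 2 and 3 can fail only when $j=0$. Receiver 1 can fail only when $j\le2$. Therefore

$$\mathrm P_a(G^c)\le\frac{\theta_1}{p(a^1|\mathbf y_2)}+\frac{\theta_2}{p(a^2|\mathbf y_3)}+\sum_{j=0}^2\frac{\theta_3/\theta_j}{p(a|a^j,\mathbf y_1)}=:\Delta_d.\tag{9}$$

For $L>0$ we have $1_G/L\ge2\cdot1_G-L$. On $G$ this is $(L-1)^2\ge0$, and off $G$ it is trivial. Thus $\mathrm E_a[1_G/L_z]$ is at least $1-\Delta_e-2\Delta_d$. It is also nonnegative, so (7) gives

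$$\bar P_e\le\mathrm E\,\min\{1,\ \Delta_e+2\Delta_d\},\tag{10}$$

where the expectation is over $(Z,A,\mathbf Y)\sim p$.

Apply $-\frac1n\log$ to the eight conditional probabilities in (8) and (9). By (1), the results converge in probability to the eight right-hand sides of (6a)–(6c), in the same order. For instance,

$$p(A^1|Z)=p(\mathbf U|\mathbf S),\qquad p(A|A^1,\mathbf Y_1)=p(\mathbf V,\mathbf X|\mathbf U,\mathbf Y_1)/N_1.$$

The inequalities (6a)–(6c) are strict, so every term of $\Delta_e$ and $\Delta_d$ tends to zero in probability. By (10), $\bar P_e\to0$. For each $n$, some codebook does at least as well as the average. This proves the theorem when $R_0>0$.

***The case $R_0=0$:*** We may assume $R_1>0$. Put $T=(U,V,X)$. The first line of (5) and $\alpha\ge H(U|Y_1)$ give

$$R_1\le H(T|S)-H(T|Y_1)=I(T;Y_1)-I(T;S).$$

Hence $(R_1,0)$ satisfies (4) for the MBC whose three outputs all equal $Y_1$, with $T$ as both auxiliaries. By the case already proved, receiver 1 can decode a message of rate $R_1$. Receivers 2 and 3 have nothing to decode, so $(0,R_1)$ is achievable on the original channel. ∎

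***Remark 1.1:*** The private message need not be split because all its values share the same surviving words of length 2. The encoder chooses the layers together, so any freedom left in $(\mathbf u,\mathbf v)$ helps it find a surviving last letter containing $m_1$.

***Remark 1.2:*** The Markov chain $U\to(V,S)\to X$ was used only to pass from (4) to (5). The proof therefore shows that every nonnegative pair satisfying (5) is achievable, for an arbitrary $p(u,v,x|s)$.

## IV. EXAMPLES

Neither example is needed for Theorem 1. The first exhibits a case that the original argument omits. The second explains why we do not reprove the other inner bound of [9] for discrete channels.

***Example 1:*** The scheme in [9] requires a rate $R_{12}\ge0$ with

$$R_{12}\le I(X;Y_1|V)-I(X;S|V),$$

by (7) and (13) of that paper. The right-hand side can be negative even when (4) allows positive rates.

Let $S$ be a fair bit, let the input be five bits $X=(B_1,\dots,B_5)$, and let every output equal $(B_1,\dots,B_4)$. Take $V=(B_1,\dots,B_4)$ uniform and independent of $S$, with $U=(B_1,B_2)$ and $B_5=S$. Then (4) is the rectangle $R_0\le2$, $R_1\le1$, while the constraint above reads $R_{12}\le-1$. For such laws the original argument needs a further step, such as a change of distribution. Section III applies to them directly.

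***Example 2:*** In [9], $Y$ is called less noisy than $Y'$ if $I(U;Y|S=s)\ge I(U;Y'|S=s)$ for all $s$ and all $p(u,x|s)$. Consider receivers $Y_1,Y_2,Y_3$ ordered in this sense, with one private message each and SI only at the transmitter. Theorem 3 of [9] asserts the achievability of

$$\begin{aligned}
R_1&\le I(X;Y_1|V)-I(X;S|V),\\
R_2&\le I(V;Y_2|U)-I(V;S|U),\\
R_3&\le I(U;Y_3)-I(U;S).
\end{aligned}$$

Let $S$ be a fair bit and let $X$ be binary. Let $Y=X$ when $S=0$, and let $Y$ be an independent fair bit when $S=1$. The outputs $Y_1=Y_2=Y$ and $Y_3=S$ are ordered as required. With $U=V=S$ and $X$ a fair bit independent of $S$, the asserted region contains $(\tfrac12,0,0)$.

By the Gel'fand–Pinsker theorem [7], the capacity to receiver 1 is the maximum of $I(T;Y)-I(T;S)$ over $p(t,x|s)$ with $T\to(X,S)\to Y$, and a finite $T$ attains it. Here

$$I(T;Y)-I(T;S)=\tfrac12 I(T;Y|S=0)-I(T;S|Y).$$

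The value $\tfrac12$ would require $I(T;Y|S=0)=1$ and $I(T;S|Y)=0$. The first condition gives all four pairs $(s,y)$ positive probability. The second then gives

$$p(t|S=0,Y=y)=p(t|S=1,Y=y)=p(t|S=1),$$

so $I(T;Y|S=0)=0$, a contradiction. The capacity is thus below $\tfrac12$, and $(\tfrac12,0,0)$ is not achievable. This example does not concern the results of [9] in which all receivers also know the SI.

## V. CONCLUSION

The Hajizadeh–Hodtani region for the discrete memoryless MBC with non-causal SI at the transmitter is achieved by thinning a tree of depth three at explicit rates. Lemma 1 bounds both the encoder's normalizing constant and the decoders' errors, and the weak law of large numbers completes the proof. The argument holds for every law in $\mathcal P$ and includes the boundary of the region.
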